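# The Price of Risk in Self-Play: Nearly Tight Query Bounds for Risk-Sensitive Preference Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive preference games replace the expected win rate of Nash learning from human feedback by a risk measure. Self-play is known to solve them when the KL weight $\beta$ is large enough to keep the game monotone. We determine what they cost without that condition. The cost is the worst-case number of opponent responses examined, and the goal is a single policy that solves the equilibrium equation to accuracy $\beta^{28}$. For entropic risk at level $\tau\le1$, and for the mean mixed with weight $\tau$ on a fixed CVaR, the logarithm of the cost is

$$\min\{\tau^2/\beta^2,\ 1/\beta\},$$

up to factors and additive terms polylogarithmic in $1/\beta$. A restarted two-timescale self-play algorithm attains the first term. It needs neither monotonicity nor uniqueness, and it is polynomial for every fixed ratio $\tau/\beta$. The lower bound is unconditional and holds for all randomized algorithms. We also prove a dichotomy for fixed law-invariant coherent risk measures that are Lipschitz in the distribution function: the mean has cost polynomial in $1/\beta$, and every other one has cost $e^{\Theta(1/\beta)}$.

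## 1 Introduction

A language model can win most comparisons and still fail badly on the few that matter. Nash learning from human feedback (NLHF) cannot see this, because it scores a response by its average win rate (Munos et al., 2024). NLHF does have a major computational virtue. Its equilibrium may favor responses that the reference policy produces with probability exponentially small in $1/\beta$. Even so, self-play finds it after meeting only $\mathrm{poly}(1/\beta)$ opponents, however large the response space is.

Horwitz, Gonzales, Mazumdar and Ratliff (2026) introduce *risk-sensitive preference games* (RSPGs) to gain sensitivity to tails while keeping self-play. They prove convergence when regularization outweighs the distortion caused by risk, and they leave the non-monotone regime open. This leaves the central question of their program unanswered: *how much risk sensitivity can be had at the price of self-play, and what does more of it cost?*

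We answer this question for entropic risk and mean–CVaR. At accuracy $\beta^{28}$, as $\beta\to0$, there are three regimes. The notation $\widetilde\Theta$ hides powers of $\log(1/\beta)$.

| Risk level | Opponents needed in the worst case |
|---|---|
| $\tau=O(\beta)$ | $\mathrm{poly}(1/\beta)$ |
| $\tau=\beta^a$ with $\frac12\le a<1$ | $\exp(\widetilde\Theta(\tau^2/\beta^2))$ |
| $\tau=\beta^a$ with $0\le a<\frac12$ | $\exp(\Theta(1/\beta))$ |

Risk moves each logit by only $O(\tau/\beta)$, so one might expect the exponent $\tau/\beta$. The true exponent is its square, until it saturates near $\tau=\sqrt\beta$. Past that point, no adaptive choice of opponents improves the order of the exponent over drawing them from the reference policy.

### 1.1 Contributions

- **Self-play can learn without monotonicity.** For a risk measure whose deviation from the mean is $\lambda$-Lipschitz, one run of our algorithm lands near any given equilibrium with probability $\mathrm{poly}^{-O(\lambda^2/\beta^2)}$, up to a constant factor. Restarts then give a guarantee independent of the number of responses (Theorems 1 and 2).
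- **The exponent is optimal up to logarithms.** For entropic risk and mean–CVaR we prove a matching lower bound. It holds even if every comparison is a win, tie or loss, and even if the output need only be within a constant distance of a $\beta^{28}$-equilibrium (Theorem 3).
- **Changing the risk measure does not help.** Every fixed Lipschitz law-invariant convex risk measure that values a fair coin below its mean has cost $e^{\Theta(1/\beta)}$ (Theorem 4).

### 1.2 Related Work

**Game-theoretic preference learning.** Regularized self-play in risk-neutral games is analyzed by Cen et al. (2021), Sokota et al. (2023) and Munos et al. (2024). Our inner loop and its one-step estimate come from this line. The model we study is that of Horwitz et al. (2026). To our knowledge, neither a guarantee for RSPGs beyond their monotone regime nor a lower bound in terms of $\tau$ and $\beta$ was known.

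**Risk in games.** Mazumdar et al. (2025) obtain tractability under a joint condition on risk aversion and bounded rationality. Liang et al. (2026) show that fictitious play with CVaR can fail to converge. PPAD-hardness is known for zero-sum games with uncertain rewards (McMahan et al., 2024) and for general-sum games with coherent risk (Gangwani and Sinha, 2026). These two results concern payoff uncertainty and do not give a dependence on the regularization.

**Query complexity.** Sparse sampling of equilibria goes back to Lipton et al. (2003). Our $e^{1/\beta}$ upper bound adapts the sampling argument of Daskalakis et al. (2023) for smooth Nash equilibria. Our outer loop is a form of stochastic fictitious play (Fudenberg and Kreps, 1993), analyzed by the chain rule used for cumulative prediction risk (Yang and Barron, 1999).

The lower bounds start from Rubinstein's (2016) Euclidean version of the fixed-point bounds of Hirsch et al. (1989) and Babichenko (2016), and from Göös and Rubinstein (2018). Matching-pennies gadgets and shifted grids are standard tools in such reductions (Chen et al., 2009). The new ingredient is an amplifier, built from risk, that carries a signal of dimension nearly $\tau^2/\beta^2$.

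## 2 Risk-Sensitive Preference Game Preliminaries

Fix one prompt, a finite response set $\mathcal Y$, a full-support reference policy $\pi_{\rm ref}$, and $\beta\in(0,1]$. A preference matrix $P\in[0,1]^{\mathcal Y\times\mathcal Y}$ satisfies $P+P^\top=\mathbf 1\mathbf 1^\top$.

**Definition 1 (Risk measure and sensitivity).** A *risk measure* $\mathcal R$ is a law-invariant, nondecreasing, concave functional of bounded rewards on an atomless probability space, with $\mathcal R(0)=0$ and $\mathcal R(X+c)=\mathcal R(X)+c$. It is *coherent* if it is also positively homogeneous. It has *sensitivity* $\lambda<\infty$ if, for all $[0,1]$-valued $X,X'$ with distribution functions $F,F'$,

$$|(\mathcal R-\mathbb E)(X)-(\mathcal R-\mathbb E)(X')|\le\lambda\|F-F'\|_\infty .$$

We write $L=1+\lambda$ and $K=\lambda/\beta$.

**Example 1 (Two families).**

- *Entropic risk* is $-\tau^{-1}\log\mathbb Ee^{-\tau X}$. Its derivative along the mixture from $F$ to $F'$ is $\int_0^1(F-F')(z)\,e^{-\tau z}dz/\mathbb Ee^{-\tau X}$. Hence it has sensitivity $e^\tau-1$.
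- *Mean–CVaR* is $(1-\tau)\mathbb E+\tau\,\mathrm{CVaR}_\alpha$, for a fixed $\alpha\in(0,1)$. Since $\mathrm{CVaR}_\alpha=\int_0^1(1-F/\alpha)_+$, it has sensitivity $\tau/\alpha$. The case $\tau=1$ is pure CVaR.

**Equilibrium.** Define

$$(\mathcal P_{\mathcal R}\mu)_y=\mathcal R_{Y'\sim\mu}(P_{yY'}),\qquad Q(w)_y\propto\pi_{\rm ref}(y)e^{w_y/\beta},\qquad \mathrm{res}(\pi)=\|\pi-Q(\mathcal P_{\mathcal R}\pi)\|_1 .$$

A policy is an *$\varepsilon$-equilibrium* if $\mathrm{res}(\pi)\le\varepsilon$, and an *equilibrium* if $\mathrm{res}(\pi)=0$. This is the single-policy fixed point of Horwitz et al. It exists by Brouwer's theorem, and we do not assume that it is unique. We have

$$\|\mathcal P_{\mathcal R}\mu-\mathcal P_{\mathcal R}\mu'\|_\infty\le\tfrac L2\|\mu-\mu'\|_1,\qquad \|Q(w)-Q(w')\|_1\le\tfrac2\beta\|w-w'\|_\infty, \tag{1}$$

so $\mathrm{res}$ is $2L/\beta$-Lipschitz in $\ell_1$.

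**Definition 2 (Opponent complexity).** An *opponent query* names a response $y'$ and receives the whole column $P_{\cdot y'}$. Let $\mathsf N(\mathcal R,\beta,\varepsilon)$ be the least positive number of queries with which a randomized algorithm, given $\mathcal Y$ and $\pi_{\rm ref}$, finds an $\varepsilon$-equilibrium of every game with probability at least $2/3$.

The estimator of Horwitz et al. with batch size $m$ makes $m$ such queries. Our lower bounds therefore cover their methods, along with any other opponent selection rule, bias correction or amount of computation.

## 3 Learning Beyond the Monotone Regime

### 3.1 Two-Timescale Self-Play with Restarts

Split the payoff as $\mathcal P_{\mathcal R}\mu=P\mu+b(\mu)$, so that $\|b(\mu)\|_\infty\le\lambda$. For a fixed vector $b$, the payoff $P\mu+b$ defines a risk-neutral game. The algorithm solves this game on a fast timescale. On a slow timescale it estimates $b$ from an archive that grows by one opponent per round.

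**Algorithm 1 (Archived self-play).** Given $N$, set $\eta=\beta^2/N$, $S=\lceil\eta^{-1}\log(4LN/\beta)\rceil$ and $b_0=0$. For $n=0,\dots,N$:

1. Set $w=0$. Repeat $S$ times: draw $Z\sim Q(w+b_n)$, query it, and set $w\leftarrow(1-\eta)w+\eta P_{\cdot Z}$.
2. Set $\pi_n=Q(w+b_n)$. If $n=N$, return $\pi_N$.
3. Draw $Y_{n+1}\sim\pi_n$ and query it. Set $b_{n+1}=b(\hat\mu)$, where $\hat\mu$ is the empirical law of $Y_1,\dots,Y_{n+1}$.

**Theorem 1 (Every equilibrium is reachable).** *Let $\mathcal R$ have sensitivity $\lambda$, let $\delta\in(0,1)$, and set $N=\lceil4(1+4K^2)/\delta^2\rceil$. For every game and every equilibrium $\pi^\star$,*

$$\Pr\big(\|\pi_N-\pi^\star\|_1\le\delta\big)\ \ge\ \tfrac1{30}\,(eN)^{-10K^2}.$$

No stability of $\pi^\star$ is required. The proof shows that the archive is within KL divergence $1+O(K^2\log N)$ of an independent sample from $\pi^\star$.

**Theorem 2 (Upper bounds).** *There is an absolute constant $C$ such that, for every risk measure of sensitivity $\lambda$ and every $\varepsilon\in(0,1)$,*

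$$\text{(i)}\quad \mathsf N(\mathcal R,\beta,\varepsilon)\le\Big(\frac{2L}{\beta\varepsilon}\Big)^{C(1+\lambda^2/\beta^2)},\qquad\text{(ii)}\quad \mathsf N(\mathcal R,\beta,\varepsilon)\le e^{1/\beta}\Big(\frac{2L}{\beta\varepsilon}\Big)^{C}.$$

Bound (i) restarts Algorithm 1 and tests the outputs. It uses $O(|\mathcal Y|)$ arithmetic operations and risk evaluations per query. Bound (ii) draws all opponents from $\pi_{\rm ref}$ and bounds queries only. Both theorems are proved in Appendix A.

### 3.2 Matching Lower Bounds

**Theorem 3 (Lower bound at every risk level).** *Fix one of the families in Example 1. There are $c,C>0$ such that the following holds. Let $\tau\in(0,1]$ and $\beta\le\frac12$, and suppose*

$$D:=\min\Big\{\frac{\tau^2}{\beta^2\log^3(1/\beta)},\ \frac1\beta\Big\}\ge C .$$

*Any algorithm that, with probability at least $2/3$, outputs a policy within $\ell_1$ distance $c$ of some $\beta^{28}$-equilibrium makes at least $e^{cD}$ opponent queries in the worst case. This holds already for games with uniform $\pi_{\rm ref}$, entries in $\{0,\frac12,1\}$, and $\log|\mathcal Y|\le\beta^{-C}$.*

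The last condition shows that allowing a polynomial dependence on $\log|\mathcal Y|$, that is, on response length, does not remove the exponential cost.

**Why the exponent is a square.** Here is the intuition. Let a response carry a sign vector $g\in\{\pm1\}^d$, so that a policy stores a signal in the mean of $g$. The payoff $2\beta\langle g,g'\rangle$ copies the signal stored in $g'$ into $g$ and doubles it. Because signs cancel, this payoff is typically of size only $\beta\sqrt d$.

In a constant-sum game every such link pushes back on its source. Risk permits links with no push-back, up to size $\tau$. It therefore supports one-way amplifiers in dimension $d\approx\tau^2/\beta^2$. Appendix C uses them to hide a $d$-dimensional fixed-point problem in a small part of the policy.

**Theorem 4 (Every fixed risk measure).** *Let $\mathcal R$ have finite sensitivity, and suppose $\kappa:=\frac12-\mathcal R(X)>0$ for $X$ uniform on $\{0,1\}$. Then $\mathsf N(\mathcal R,\beta,\beta^{28})=e^{\Theta(1/\beta)}$ as $\beta\to0$. A coherent $\mathcal R$ has $\kappa>0$ unless $\mathcal R=\mathbb E$.*

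This covers entropic risk at every fixed $\tau>0$. The proof is in Appendix D.

### 3.3 Synthesis

Theorems 2 and 3 give the table in Section 1.

**Corollary 1.** *For each family in Example 1 there are $c,C>0$ such that, for $\tau\in(0,1]$, $\beta\le\frac12$ and $\ell=\log(1/\beta)$,*

$$c\min\Big\{\frac{\tau^2}{\beta^2\ell^3},\frac1\beta\Big\}-C\ \le\ \log\mathsf N(\mathcal R,\beta,\beta^{28})\ \le\ C\min\Big\{\Big(1+\frac{\tau^2}{\beta^2}\Big)\ell,\ \frac1\beta\Big\}.$$

## 4 Conclusion

For entropic risk and mean–CVaR, the worst-case cost of risk sensitivity is governed by the squared ratio of risk level to KL weight. Any fixed ratio can be handled in polynomial time. A risk level slightly above $\sqrt\beta$ already costs $e^{\Theta(1/\beta)}$ opponents.

These are worst-case statements, and they do not predict that training fails on a particular dataset. They show that an efficient guarantee at a fixed risk level must use some structure of the preferences. It remains open to close the logarithmic gap, to reduce the accuracy exponent 28, which we have not optimized, and to treat equilibria made of two different policies.

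## A Analysis of Archived Self-Play

Auxiliary notation is local to each appendix. For a policy $q$ and a vector $\xi$, let

$$\Psi_q(\xi)=\log\mathbb E_{y\sim q}\exp\big((\xi_y-\langle q,\xi\rangle)/\beta\big).$$

**Lemma 1 (Dimension-free sampling error).** *Fix policies $\mu$ and $q$, and let $\hat\mu$ be the empirical law of $n\ge1$ independent draws from $\mu$. Then*

$$\mathbb E\,\Psi_q\big(b(\hat\mu)-b(\mu)\big)\le\frac{4K^2}{n},\qquad \mathbb E\,\|Q(\mathcal P_{\mathcal R}\hat\mu)-Q(\mathcal P_{\mathcal R}\mu)\|_1^2\le\frac{8L^2}{\beta^2n}.$$

*Proof.* Let $\xi=b(\hat\mu)-b(\mu)$ and $X=(\xi_y-\xi_{y'})/\beta$, where $y,y'\sim q$ are independent of each other and of the sample. By Jensen's inequality, $\mathbb E\Psi_q(\xi)\le\log\mathbb Ee^X$.

For each row of $P$, the empirical distribution function is more than $t$ from the true one in sup norm with probability at most $2e^{-2nt^2}$ (Massart, 1990). So $\Pr(|X|>t)\le4e^{-t^2/(2\sigma^2)}$ with $\sigma^2=K^2/n$, which gives $\mathbb EX^{2j}\le4\,j!\,(2\sigma^2)^j$. Since $X$ is symmetric and $(2j)!\ge2^j(j!)^2$,

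$$\mathbb Ee^X\le1+4\sum_{j\ge1}\sigma^{2j}/j!\le e^{4\sigma^2}.$$

For the second bound, repeat the argument with $L$ in place of $\lambda$, $q=Q(\mathcal P_{\mathcal R}\mu)$ and $\xi=\mathcal P_{\mathcal R}\hat\mu-\mathcal P_{\mathcal R}\mu$. Then $\Psi_q(\xi)=\mathrm{KL}(q\,\|\,Q(\mathcal P_{\mathcal R}\hat\mu))$, and Pinsker's inequality applies. ∎

### A.1 Proof of Theorem 1

**Step 1: the fast timescale.** Condition on $b_n$ and put $\xi=b_n-b(\pi^\star)$. Consider one inner update from $\pi=Q(w+b_n)$ to $\pi^+$. Since $P_{\cdot Z}-w\in[-1,1]^{\mathcal Y}$, Hoeffding's lemma gives

$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi^+)\le \mathrm{KL}(\pi^\star\|\pi)+\frac\eta\beta\langle P\pi-w,\pi-\pi^\star\rangle+\frac{\eta^2}{2\beta^2}.$$

The constant-sum identity gives $\langle P(\pi-\pi^\star),\pi-\pi^\star\rangle=0$. Together with $\pi^\star=Q(P\pi^\star+b(\pi^\star))$, this yields

$$\langle P\pi-w,\pi-\pi^\star\rangle=-\beta\,\mathrm{KL}(\pi^\star\|\pi)-\beta\,\mathrm{KL}(\pi\|\pi^\star)+\langle \xi,\pi-\pi^\star\rangle .$$

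By the Gibbs variational principle, the last two terms sum to at most $\beta\Psi_{\pi^\star}(\xi)$. The initial divergence is at most $2L/\beta$. Unrolling the $S$ steps gives

$$\mathbb E\big[\mathrm{KL}(\pi^\star\|\pi_n)\mid b_n\big]\le\Psi_{\pi^\star}(\xi)+\frac{2L}\beta e^{-\eta S}+\frac{\eta}{2\beta^2}\le\Psi_{\pi^\star}(\xi)+\frac1N. \tag{2}$$

**Step 2: an ideal archive.** Let $\mathbb P$ be the law of a run. Let $\mathbb Q$ be its law when each $Y_{n+1}$ is instead drawn independently from $\pi^\star$, with the inner loop unchanged. By (2) and Lemma 1,

$$\mathbb E_{\mathbb Q}\,\mathrm{KL}(\pi^\star\|\pi_n)\le4K^2/n+1/N\qquad(n\ge1).$$

For $n=0$ we have $\|\xi\|_\infty\le\lambda$, and Hoeffding's lemma gives the bound $K^2/2+1/N$. By the inequalities of Markov and Pinsker, the event $A=\{\|\pi_N-\pi^\star\|_1\le\delta\}$ has $\mathbb Q(A)\ge\frac12$.

**Step 3: change of measure.** By the chain rule,

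$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{n<N}\mathbb E_{\mathbb Q}\,\mathrm{KL}(\pi^\star\|\pi_n)\le1+5K^2\log(eN).$$

By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A)\log(1/\mathbb P(A))-\log2$. Hence $\mathbb P(A)\ge(4e^2)^{-1}(eN)^{-10K^2}$. ∎

### A.2 Proof of Theorem 2

Set $\delta=\varepsilon\beta/(4L)$. Any policy within $\delta$ of an equilibrium $\pi^\star$ has residual at most $\varepsilon/2$.

**Step 1: selection from a list.** Suppose a list of $H$ policies contains such a policy. For each candidate $\pi$, draw $O(L^2/(\beta\varepsilon)^2)$ opponents from $\pi$, with empirical law $\hat\mu$, and compute $\|\pi-Q(\mathcal P_{\mathcal R}\hat\mu)\|_1$. By Lemma 1, this is within $\varepsilon/4$ of $\mathrm{res}(\pi)$ with probability at least $3/4$. Take the median of $O(\log 2H)$ repetitions. With probability at least $0.9$ all medians are accurate, and the candidate with the smallest one is an $\varepsilon$-equilibrium.

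**Step 2: bound (i).** Run Algorithm 1 independently $H=\lceil90(eN)^{10K^2}\rceil$ times. By Theorem 1, some output is within $\delta$ of $\pi^\star$ with probability at least $1-e^{-3}$. Apply Step 1. Both $N$ and $S$ are polynomial in $2L/(\beta\varepsilon)$.

**Step 3: bound (ii).** Every policy $Q(w)$ with $w\in[0,1]^{\mathcal Y}$ has density at most $e^{1/\beta}$ relative to $\pi_{\rm ref}$. So rejection sampling extracts $m$ independent draws from it out of $\lceil8me^{1/\beta}\rceil$ reference draws, except with probability $e^{-m}$.

Take $m=\lceil80L^2/(\beta\delta)^2\rceil$ and query a reference pool of this size. List $Q(\mathcal P_{\mathcal R}\hat\mu)$ for the empirical law $\hat\mu$ of every $m$-tuple from the pool. By Lemma 1 with $\mu=\pi^\star$, some candidate is within $\delta$ of $\pi^\star$ with probability at least $0.9-e^{-m}$.

For this list, $\log H$ is polynomial in $2L/(\beta\varepsilon)$. Run Step 1, obtaining each candidate's opponents by rejection from one shared second pool. The union bound does not require independence between candidates, so a second pool of size $e^{1/\beta}\,\mathrm{poly}(2L/(\beta\varepsilon))$ suffices. ∎

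## B Lottery Games

All reference policies below are uniform. Let $\Phi(t,s)$ be the value of $\mathcal R$ on a reward equal to $0$ with probability $t$, to $1$ with probability $s$, and to $\frac12$ otherwise. It is nonincreasing in $t$, nondecreasing in $s$, and $L$-Lipschitz in the maximum norm.

A *lottery game* on a finite set $I$ is a nonnegative matrix $M$ with $M_{ij}+M_{ji}\le1$. Here $M_{ij}$ is the probability that $i$ loses to $j$. Payoffs are

$$u_i(\mu)=\Phi\big((M\mu)_i,(M^\top\mu)_i\big).$$

Residuals are defined as before, and (1) still holds. A lottery game with entries in $\{0,1\}$ is the preference game $P_{ij}=\frac12(1-M_{ij}+M_{ji})$. Call $\mu$ a *near-equilibrium* if $\mu=Q(u(\mu)+\xi)$ for some $\xi$ with $\|\xi\|_\infty\le\beta^3$.

**Lemma 2 (Simulation).** *Let $\beta$ be small enough in terms of $L$. For each $I$ there is a set $\Omega$ with $\log|\Omega|\le\beta^{-O(1)}$, and a map from lottery games $M\in[0,\frac12]^{I\times I}$ to preference games on $I\times\Omega$ with entries in $\{0,\frac12,1\}$, such that:*

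*(a) the column of $(j,\omega)$ is determined by row $j$ and column $j$ of $M$;*

*(b) the $I$-marginal of any $\beta^{28}$-equilibrium is within $\ell_1$ distance $\beta^4$ of a near-equilibrium of $M$.*

*Proof.* Let $k=2\lceil\beta^{-4}\rceil$.

**Step 1: one lift.** Consider a lottery game with zero diagonal and entries in $\frac1k\mathbb Z$. Order its actions. The *type* of a pair $i<j$ is $c=(M_{ij},M_{ji})$. Suppose each type is written as $c=\theta_cc^++(1-\theta_c)c^-$ with $k\theta_c\in\{0,\dots,k\}$, where $c^+$ has no larger loss probability and no smaller win probability than $c^-$.

In the *lifted game*, each action also carries labels $(a_c,b_c)\in\mathbb Z_k^2$ for every possible type $c$. Let $i<j$ have type $c$. A copy of $i$ with label $a_c$ faces the lottery $c^+$ against a copy of $j$ with label $b'_c$ if $a_c+b'_c\in\{1,\dots,k\theta_c\}$ modulo $k$. Otherwise it faces $c^-$. Copies of the same action tie.

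**Step 2: labels are nearly uniform.** Let $\pi$ have residual at most $\varepsilon\le1$ in the lifted game. Let $\mu$ be its marginal and $q$ its logit response. List the labels as $\omega=(\omega_l)$.

Each comparison depends on one label of each side, and averaging over either label restores the type. So the loss and win probabilities of $(i,\omega)$ against $\pi$ equal those of $i$ against $\mu$, plus

$$\sum_l\phi_{il}(\omega_l)\cdot(-d_l,\,1-d_l),$$

where $d_l\in[0,1]$ and each $\phi_{il}$ has mean zero under the uniform law. Put $z(i,\omega)=\sum_l\phi_{il}(\omega_l)$. This is the change in win probability minus loss probability, so $|z|\le2$. In both games a policy wins against itself as often as it loses. Hence $\mathbb E_\pi z=0$, and so $\mathbb E_qz\le2\varepsilon$.

Fix $i$ and let $\rho$ be the density of $q(\cdot\mid i)$ with respect to uniform labels. With the other labels fixed, $\log\rho$ is a nondecreasing $L/\beta$-Lipschitz function of $\phi_{il}(\omega_l)$. Write $\mathrm{Ent}(\rho)=\mathbb E\rho\log\rho-\mathbb E\rho\log\mathbb E\rho$, and let the subscript $l$ denote averaging over $\omega_l$ alone. Then

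$$\mathrm{Ent}_l(\rho)\le\mathrm{Cov}_l(\rho,\log\rho)\le\tfrac L\beta\mathrm{Cov}_l(\rho,\phi_{il})=\tfrac L\beta\mathbb E_l[\rho\,\phi_{il}].$$

Entropy is subadditive on product spaces: $\mathrm{Ent}(\rho)\le\sum_l\mathbb E\,\mathrm{Ent}_l(\rho)$ (Boucheron et al., 2013, Chapter 4). Summing over $l$ and averaging over $i$, the divergence of $q$ from its marginal with uniform labels is at most $\frac L\beta\mathbb E_qz\le2L\varepsilon/\beta$. Pinsker's inequality gives $\|\pi-\mu\otimes\mathrm{Unif}\|_1\le4\sqrt{L\varepsilon/\beta}$.

The residual of $\mu\otimes\mathrm{Unif}$ in the lift equals that of $\mu$ in the original game. Therefore

$$\mathrm{res}(\mu)\le9(L/\beta)^{3/2}\sqrt\varepsilon\le\beta^{-2}\sqrt\varepsilon. \tag{3}$$

**Step 3: assembly.** Round the entries of $M$ down to multiples of $1/k$. Replace each action by $\lceil ke^{1/\beta}\rceil$ clones, and set each clone's entry against itself to zero. Call this game $M'$. Lift it once using $(t,s)=\frac12(0,2s)+\frac12(2t,0)$. Lift again, splitting $(0,2s)$ into win or tie, and $(2t,0)$ into tie or loss. The result has entries in $\{0,1\}$ and satisfies (a) and the size bound.

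By (3), residual $\beta^{28}$ becomes $\beta^{12}$, and then $\beta^4$ in $M'$. Replace the marginal on $M'$ by its logit response. This moves it by at most $\beta^4$ and changes payoffs by at most $L\beta^4$. Each clone now has mass at most $1/k$, so undoing the rounding and the zeroed diagonal changes payoffs by at most $2L/k$. The total error is below $\beta^3$. Summing over clones gives (b). ∎

## C Proof of Theorem 3

### C.1 A hard fixed-point problem

Let $\mathcal C=[0,d^{-1/2}]^d$ with the Euclidean norm $|\cdot|$. It lies in the unit ball and has diameter $1$. We use the following result of Rubinstein (2016, Section 4); see also Göös and Rubinstein (2018, Sections 2–4).

**Fact 1.** *There are $\varepsilon_0,\Lambda,c_0>0$ such that, for all large $d$, a randomized algorithm needs $e^{c_0d}$ evaluations of a $\Lambda$-Lipschitz map $f:\mathcal C\to\mathcal C$ to find $x$ with $|f(x)-x|\le\varepsilon_0$ with probability $2/3$.*

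An opponent query reveals a whole column, so we first store $f$ in a table whose rows and columns reveal little.

**Lemma 3 (A local table).** *There is a constant $r>0$ with $(1+\Lambda)r\le\varepsilon_0/8$ such that, for large $d$, each $f$ defines a map $H:\mathcal C^2\to\mathcal C$ with these properties. If $|v-v'|\le r$, then $|H(v,v')-f(v)|\le\varepsilon_0/8$. For each $v$, the maps $H(v,\cdot)$ and $H(\cdot,v)$ can be computed with $e^{c_0d/2}$ evaluations of $f$.*

*Proof.* Rescale coordinates to $[0,1]$. Take integers $n_0\ge8\Lambda/\varepsilon_0$ and $S$, and set $r=1/(n_0S)$. For $0\le i<S$, let $R_i$ round each coordinate down to $\{0\}\cup(i/S+\mathbb Z)/n_0$. Put $H(v,v')=f(R_iv)$ for the first $i$ such that $R_iv$ and $R_iv'$ differ in at most $2d/S$ coordinates. If there is no such $i$, put $H(v,v')=0$.

Two numbers at distance $\Delta$ are separated by at most $n_0S\Delta+1$ of the roundings. If $|v-v'|\le r$, the rescaled coordinate distances sum to at most $dr$, so a suitable $i$ exists by averaging. This gives the first property.

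A row or column involves at most $S\,(eS(n_0+1)/2)^{2d/S}$ values of $f$. A large constant $S$ gives the second property and the bound on $r$. ∎

### C.2 Payoffs that risk can realize

**Lemma 4.** *For each family there is $c_*\in(0,\frac1{40}]$ with the following property. For each $\tau\in(0,1]$ there is a function $\varphi$ with $|\varphi'(z)-1|\le2|z|$ for $|z|\le\frac12$. If $W=Z+U$, where $Z$ is skew-symmetric, $\max|Z_{ij}|\le c_*$ and $\max|U_{ij}|\le c_*\tau$, then some lottery game with entries in $[0,\frac12]$ has payoffs $u_i(\mu)=\varphi((W\mu)_i)$. Its entry $M_{ij}$ depends only on $W_{ij}$ and $W_{ji}$.*

*Proof.* In both families, $\Phi(t,s)=\varphi\big(h_+(s-t_0)-h_-(t-t_0)\big)$ for $t,s\in[0,2t_0]$, with the following choices.

- For mean–CVaR, take $t_0=\frac12\min\{\alpha,1-\alpha\}$, $h_+=\frac{1-\tau}2$, $h_-=h_++\frac\tau{2\alpha}$, and $\varphi(z)=\text{const}+z$.
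- For entropic risk, take $t_0=\frac14$, $A=\frac{1+\cosh(\tau/2)}2$, $h_+=\frac{1-e^{-\tau/2}}{\tau A}$, $h_-=\frac{e^{\tau/2}-1}{\tau A}$, and $\varphi(z)=\text{const}-\tau^{-1}\log(1-\tau z)$.

In both cases $h_-+h_+\ge\frac12$ and $h_--h_+\ge\tau/8$. Set $c_*=t_0/10$ and

$$M_{ij}=t_0-\frac{h_-W_{ij}+h_+W_{ji}}{h_-^2-h_+^2}.$$

Then $h_+(M_{ji}-t_0)-h_-(M_{ij}-t_0)=W_{ij}$. Also $|M_{ij}-t_0|\le2\max|Z|+8\max|U|/\tau\le t_0$. ∎

On $\{\pm1\}^d$, densities and the norms $\|\cdot\|_{L^p}$ refer to the uniform law. Write $[z]_B$ for $z$ clipped to $[-B,B]$. We use Bessel's inequality $|\mathbb E[gX(g)]|\le\|X\|_{L^2}$. Since $|z-[z]_B|\le z^2/B$, we also have

$$\|\langle v,g\rangle-[\langle v,g\rangle]_B\|_{L^2}\le2/B\qquad(|v|\le1). \tag{4}$$

**Lemma 5 (Linear response).** *Let $\rho$ be the density proportional to $e^{\psi(g)}$, where $|\psi(g)-\langle a,g\rangle|\le\theta|\langle a,g\rangle|+\nu$ and $|a|,\theta,\nu\le1$. Then*

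$$\|\rho-1-\langle a,g\rangle\|_{L^2}=O(|a|^2+\theta|a|+\nu).$$

*Proof.* Let $X=\langle a,g\rangle$ and $E=|a|^2+\theta|a|+\nu$. We have $|\psi|\le2|X|+\nu$ and $|e^\psi-1-X|\le\psi^2e^{|\psi|}+\theta|X|+\nu$. Since $\mathbb Ee^{tX}\le e^{t^2|a|^2/2}$, Cauchy–Schwarz gives $\|e^\psi-1-X\|_{L^2}=O(E)$. So the normalizing constant is $1+O(E)$. It is also at least $e^{-3}$ by Jensen's inequality. Dividing by it proves the claim. ∎

### C.3 The game

**Constants.** Let $n=\lceil4/r\rceil$ and let $V\subset\mathcal C$ be the regular grid with $n+1$ values per coordinate. Set $\Gamma=32r^{-2}(1+\log(n+1))$ and $w=c_*/4$. Next choose a large constant $B$ and set $\eta=B^{-3}$, with $2\eta B\le w/4$. Last, choose a small constant $\varkappa$, and set

$$d=\lfloor\varkappa D\rfloor,\qquad J=\lceil\log_2(1/\beta)\rceil,\qquad\gamma=\beta^{-1/J}\in[\sqrt2,2],\qquad T=\sqrt{20\,d\log(1/\beta)} .$$

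The hypothesis $D\ge C$ makes $d$ large, and $\beta\le\beta d\le\varkappa$. Below, $o(1)$ tends to zero with $\varkappa$, uniformly once the earlier constants are fixed. The constants in $O(\cdot)$ do not depend on $B$ or $\varkappa$.

**Actions.** There are two classes. We pad them with unused coordinates so that they have equal size.

- A *pointer* is $(v,g_0)\in V\times\{\pm1\}^d$.
- A *relay* is $(\sigma,g_1,\dots,g_J)\in\{\pm1\}\times(\{\pm1\}^d)^J$.

Pointers look up $f$ and write the answer in $g_0$. Relays amplify it from $g_1$ to $g_J$, and the pointers move to the location stored in $g_J$. The bit $\sigma$ regulates the total mass of the pointers.

**Payoffs.** Primes denote the opponent's coordinates. Define

$$\begin{aligned}
Z(\text{relay},\text{pointer}')&=w(\sigma-\tanh w)-\beta\Gamma d\Big(\tfrac2\eta[\langle v',g_J\rangle]_B-|v'|^2\Big),\\
Z(\text{pointer},\text{pointer}')&=\eta[\langle g_0,H(v,v')\rangle]_B-\eta[\langle g_0',H(v',v)\rangle]_B,\\
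U(\text{relay},\text{pointer}')&=\beta\gamma\,[\langle g_1,g_0'\rangle]_T,\\
U(\text{relay},\text{relay}')&=\beta\gamma\sum_{j=2}^J[\langle g_j,g_{j-1}'\rangle]_T .
\end{aligned}$$

Extend $Z$ by skew-symmetry, and let all remaining entries of $Z$ and $U$ be zero. For small $\varkappa$ we have $\max|Z|\le2w+o(1)\le c_*$ and $\max|U|\le2\beta JT\le c_*\tau$. So Lemma 4 gives a lottery game. Since $d\le1/\beta$, we also have $\max|U|=O(\beta^{1/3})$.

### C.4 Every near-equilibrium encodes a fixed point

Let $\pi$ be a near-equilibrium, so its logits are $\varphi((W\pi)_y)/\beta$ up to errors of size $\beta^2$. Call $(W\pi)_y$ the *score* of $y$. On the range of the scores, $\varphi'\in[\frac12,\frac32]$.

Let $p$ be the mass of the pointers, and let $\bar\sigma$ be the mean of $\sigma$ among relays. Let $\rho_j$ and $m_j$ be the density and mean of $g_j$ within its class. Finally let $x=\mathbb EH(v,v')\in\mathcal C$, for two independent pointers drawn from $\pi$.

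**Step 1: the pointers have mass $(1+o(1))\beta$.** The score of a relay is $pw(\sigma-\tanh w)+o(1)$. The score of a pointer is within $pw/4+o(1)$ of $(1-p)w(\tanh w-\bar\sigma)$. Given a relay's other coordinates, the mean of $\sigma$ is

$$\tanh\big(\varphi'(z)\,wp/\beta+O(\beta^2)\big)\quad\text{for some }z=O(p)+o(1).$$

Fix $\zeta\in(0,1)$ and suppose $p\ge(1+\zeta)\beta$. If $p\ge4\beta$, use $\varphi'\ge\frac12$. Otherwise use $\varphi'(z)=1+o(1)$. Either way $\bar\sigma\ge\tanh w+c_\zeta$ for a constant $c_\zeta>0$. Every relay with $\sigma=1$ then outscores every pointer by at least $pw/4+(1-p)wc_\zeta-o(1)$, which is bounded below by a positive constant. So $p\le2e^{-\Omega(1/\beta)}<\beta$, a contradiction.

Suppose instead $p\le(1-\zeta)\beta$. Then $\bar\sigma\le\tanh w-c'_\zeta$ for a constant $c'_\zeta>0$, and every pointer outscores every relay by a positive constant. So $p\ge\frac12$, again a contradiction.

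Thus $p/\beta=1+o(1)$ and $\bar\sigma=\tanh w+o(1)$. Consequently pointer scores are $o(1)$, and relay scores are $O(\beta^{1/3})$.

**Step 2: the pointers write $x$.** Given $v$, the logit of $g_0$ is, up to a constant,

$$\eta\,\mathbb E_{v'}[\langle g_0,H(v,v')\rangle]_B+o(1).$$

The main term is odd in $g_0$ and bounded by $\eta B$. So the conditional density equals $1$ plus the main term, up to a pointwise error $O(\eta^2B^2)+o(1)=O(\eta/B)$. Apply (4) and average over $v$ to get

$$\|\rho_0-1-\eta\langle x,g\rangle\|_{L^2}=O(\eta/B).$$

In particular $|m_0-\eta x|=O(\eta/B)$, $|m_0|\le2\eta$ and $\|\rho_0\|_{L^2}\le2$.

**Step 3: the relays amplify it.** Define $a_1=\gamma p\,m_0$, and $a_j=\gamma(1-p)m_{j-1}$ for $j\ge2$. Put $\tilde m_j=m_j/(\beta\gamma^j)$ for $j\ge1$. We show by induction that $|\tilde m_j|\le3\eta$ and $\|\rho_j\|_{L^2}\le2$.

For fixed $g$ and uniform $g'$, Hoeffding's inequality bounds the squared $L^2$ norm of $\langle g,g'\rangle-[\langle g,g'\rangle]_T$ by $2d^2e^{-T^2/(2d)}\le2\beta^8$. Since $\|\rho_{j-1}\|_{L^2}\le2$, the part of $(U\pi)/\beta$ that depends on $g_j$ equals $\langle a_j,g_j\rangle+O(\beta^4)$, uniformly in $g_j$. The term $(Z\pi)/\beta$ depends on $g_j$ only when $j=J$, and that contribution is $o(1)$ uniformly.

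Condition on all other coordinates of the relay. By Step 1 and the mean value theorem, Lemma 5 applies with $a=a_j$ and $\theta=O(\beta^{1/3})$. We may take $\nu=O(\beta^2)$ for $j<J$, and $\nu=o(1)$ for $j=J$. Averaging over the conditioning gives

$$\|\rho_j-1-\langle a_j,g\rangle\|_{L^2}=O(|a_j|^2+\beta^{1/3}|a_j|+\nu). \tag{5}$$

By Bessel's inequality, $|m_j-a_j|$ obeys the same bound. For $j=1$ this gives $|\tilde m_1-m_0|=o(1)$. For $2\le j<J$ we have $|a_j|\le3\eta\beta\gamma^j$, and hence

$$|\tilde m_j-\tilde m_{j-1}|=O(\eta^2\beta\gamma^j+\beta^{1/3}).$$

Now $\sum_{j\le J}\beta\gamma^j\le4$ and $J\beta^{1/3}=o(1)$. So $|\tilde m_j-m_0|=O(\eta^2)+o(1)$ for all $j<J$. Together with (5), this closes the induction.

Finally, $\beta\gamma^J=1$ gives $a_J=(1-p)\tilde m_{J-1}$. Applying (5) once more,

$$\|\rho_J-1-\eta\langle x,g\rangle\|_{L^2}=O(\eta/B). \tag{6}$$

**Step 4: the pointers move to $x$.** By (4) and (6), $\eta^{-1}\mathbb E_{\rho_J}[\langle v,g\rangle]_B=\langle v,x\rangle+O(1/B)$ for every $v\in V$. Up to a common constant and an error of at most $\beta$, the score of $(v,g_0)$ is therefore

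$$(1-p)\,\beta\Gamma d\,\big(-|v-x|^2+O(1/B)\big).$$

Some $v^*\in V$ lies within $r/4$ of $x$. For large $B$, any pointer with $|v-x|>r/2$ has logit at least $\Gamma dr^2/32-2$ below that of every pointer at $v^*$. Since $|V|=(n+1)^d$, such pointers make up at most a fraction $e^{2-d}$ of the pointer mass.

**Step 5: $x$ is an approximate fixed point.** Except with probability $2e^{2-d}$, both $v$ and $v'$ lie within $r/2$ of $x$. In that case Lemma 3 gives $|H(v,v')-f(x)|\le\varepsilon_0/8+\Lambda r/2$. Taking expectations, $|x-f(x)|\le\varepsilon_0/2$ for large $d$.

### C.5 Assembling the pieces

Apply Lemma 2 to this lottery game. The resulting preference game has $\log|\mathcal Y|\le\beta^{-O(1)}$. Only the entries between pointers depend on $f$. By Lemmas 2(a), 3 and 4, each opponent query can be answered with $e^{c_0d/2}$ evaluations of $f$.

Suppose the output $\hat\pi$ is within $c\le\eta/B$ of a $\beta^{28}$-equilibrium. Its marginal is then within $c+\beta^4$ of a near-equilibrium $\pi$. Let $\hat\rho(g)=2^d\hat\pi(\text{relay},\,g_J=g)$. By (6) and Step 1,

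$$\|\hat\rho-1-\eta\langle x,g\rangle\|_{L^1}=O(\eta/B).$$

Let $\hat x$ minimize the left side over $\mathcal C$. Finding it requires no queries. Khintchine's inequality $\|\langle a,g\rangle\|_{L^1}\ge|a|/\sqrt3$ gives $|\hat x-x|=O(1/B)\le r$. Therefore $|f(\hat x)-\hat x|\le\varepsilon_0/2+(1+\Lambda)r\le\varepsilon_0$.

By Fact 1, the algorithm makes at least $e^{c_0d/2}\ge e^{cD}$ opponent queries, for small enough $c$. ∎

## D Proof of Theorem 4

The upper bound is Theorem 2(ii). For the lower bound we use Theorem 1 of Göös and Rubinstein (2018).

**Fact 2.** *For some $\varepsilon_1>0$, finding an $\varepsilon_1$-Nash equilibrium of an $N\times N$ game $(A,B)$, with constant-precision payoffs in $[0,1]$, requires $N^{2-o(1)}$ bits of randomized communication between the holders of $A$ and $B$.*

The function $\Phi$ need not be differentiable anywhere on the diagonal $t=s$. We therefore find a good point near the diagonal and add one action that holds the play there.

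**Step 1: a good base point.** Each function $\phi_\delta(t)=\Phi(t,t+\delta)$ is nonincreasing. To see this, pick two disjoint events of equal probability within the tie event, and give them rewards $(0,1)$ or $(1,0)$. The two resulting variables have the same law and average to the original one, so concavity applies.

Let $a=\kappa/(32L)$, $I_0=[a,\frac12-a]$ and $I_1=[4a,\frac12-4a]$. By the theorems of Rademacher and Fubini, there is $\delta\in(0,a\kappa/(64L)]$ such that $\Phi$ is differentiable at $(t,t+\delta)$ for almost every $t\in I_0$. The measure $\nu=-d\phi_\delta$ is absolutely continuous. Since $\Phi(0,0)-\Phi(\frac12,\frac12)=\kappa$, the Lipschitz bound gives $\nu(I_1)\ge\kappa/4$.

Consider the union of all open intervals $U\subset I_0$ with $\nu(U)<\kappa|U|/8$. Each compact subset of it has a finite cover by such intervals with overlap at most two. So the union has $\nu$-measure at most $\kappa/8$. Choose a point of differentiability $t_1\in I_1$ outside it. By continuity,

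$$|\phi_\delta(t)-\phi_\delta(t_1)|\ge\tfrac\kappa8|t-t_1|\qquad(t\in I_0). \tag{7}$$

The gradient of $\Phi$ at $(t_1,t_1+\delta)$ is $(-h_-,h_+)$, with $h_+\ge0$ and $h_--h_+\ge\kappa/8$. Since $|\phi_{-\delta}-\phi_\delta|\le2L\delta$, inequality (7) gives a point $t_2$ with $\phi_{-\delta}(t_2)=\phi_\delta(t_1)$ and $|t_2-t_1|\le a/4$.

**Step 2: the game.** Given a square matrix $G$ with entries in $[0,1]$ and $\eta\in(0,a]$, take one *active* action for each row of $G$, and an *anchor* $0$. For active $i,j$, set

$$M_{ij}=t_1+a-\eta\,\frac{h_-G_{ij}+h_+G_{ji}}{h_-+h_+},\qquad M_{i0}=t_1-a,\qquad M_{0i}=t_1-a+2\delta,\qquad M_{00}=2t_2-M_{0i}.$$

All entries lie in $[0,\frac12]$. Let $\mu$ put mass $(1+\Delta)/2$ on the active actions, with conditional law $z$. Put $a'=t_2-M_{0i}\in[a/2,3a/2]$. Without the $\eta$ term, the loss and win probabilities are

$$\text{active: }(t_1+a\Delta,\ t_1+a\Delta+\delta-\delta\Delta),\qquad\text{anchor: }(t_2-a'\Delta,\ t_2-a'\Delta-\delta-\delta\Delta).$$

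By (7) and the monotonicity of $\phi_{-\delta}$, each action in the heavier class earns less than each action in the other class by at least

$$(\kappa a/8-2L\delta)|\Delta|-L\eta\ \ge\ \kappa a|\Delta|/16-L\eta .$$

Suppose $\mu$ has regret $\max_iu_i(\mu)-\langle\mu,u(\mu)\rangle\le\eta^2$. Then $\Delta=O(\eta)$. By differentiability, the active payoffs satisfy

$$u_i(\mu)=\text{const}+\tfrac\eta2(h_--h_+)(Gz)_i+o(\eta),$$

uniformly in $G$, $\mu$ and $i$. So for a small enough constant $\eta$, depending only on $\mathcal R$,

$$\max_i(Gz)_i-z^\top Gz\le\varepsilon_1/2. \tag{8}$$

**Step 3: communication.** Given $(A,B)$, index $G$ by pairs and set $G_{(i,j),(i',j')}=\frac12(A_{ij'}+B_{i'j})$. Then (8) says that the two marginals of $z$ form an $\varepsilon_1$-Nash equilibrium of $(A,B)$.

Take $N=\lfloor e^{\eta^2/(4\beta)}\rfloor$ and apply Lemma 2. The marginal of a $\beta^{28}$-equilibrium has regret at most $\beta\log(N^2+1)+O(\beta^3)$, which is at most $\eta^2$ for small $\beta$. Each opponent query is determined by one row and one column of each of $A$ and $B$, so it costs $O(N)$ bits. By Fact 2, at least $N^{1-o(1)}=e^{\Omega(1/\beta)}$ queries are needed.

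**Step 4: coherent measures.** Law-invariant convex risk measures are monotone in the convex order (Föllmer and Schied, 2016, Section 4.5). Suppose $\kappa=0$. Every $[0,1]$-valued reward with mean $\frac12$ lies between the constant $\frac12$ and the fair coin in that order, so its value is $\frac12$. If $\mathcal R$ is coherent, scaling and translating gives $\mathcal R=\mathbb E$. In that case $\lambda=0$, and Theorem 2(i) gives polynomial complexity. ∎
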